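# Clique listing in MapReduce: growth rates and a memory threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much local space a MapReduce algorithm needs to list the $k$-cliques of an $m$-edge graph, for constant $k$, with a communication exponent that does not grow with $k$. The algorithm of Finocchi, Finocchi, and Fusco has such an exponent, but uses linear local space. We show that the answer depends on a statistic measured in their experiments: the growth rate of the number $q_j$ of $j$-cliques.

Consider the graphs with $q_{j+1}\le\rho\,q_j$ for all $j\ge2$, where $\rho=m^\gamma$, and local space $L=m^{2\sigma}$, for constants $\gamma,\sigma\in(0,1/2)$. For all sufficiently large $k$, we determine the optimal worst-case communication exponent of listing within an additive $3/2$. The exponent is bounded if $L>\rho^2$ and linear in $k$ if $L<\rho^2$. At the threshold $L=\rho^2$ it is $\sqrt{2\gamma(1-2\gamma)k}+O(1)$. The upper bounds use a constant number of rounds and also hold for counting. The lower bounds concern listing only. They are unconditional and allow randomization, arbitrary encodings, and polynomially many rounds.

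We also show that, on every graph, communication $O(m^{3/2})$ is achievable with local space $O(q_3^{2/3}+m^\delta)$, for any constant $\delta>0$. When the ratios $q_{j+1}/q_j$, for $2\le j<k$, are large and within a constant factor of each other, the same expected communication suffices to estimate $q_k$ with local space $O(m^\delta)$.

**Keywords:** clique listing, MapReduce, massively parallel computation, communication lower bounds, random graphs

## 1 Introduction

Counting and listing small cliques are basic tasks in the analysis of large networks. When a graph is spread over a cluster, two resources compete: the local space of each machine and the total amount of data that is shuffled. Small machines force the algorithm to replicate edges, and the replication usually increases quickly with the clique size $k$.

Focusing on MapReduce, Afrati, Fotakis, and Ullman [1] extended the partitioning method of Suri and Vassilvitskii [19] from triangles to arbitrary subgraphs. With the treatment of high degrees by Beame, Koutris, and Suciu [3], this approach lists $k$-cliques with local space $L$ and communication $\widetilde O(m(m/L)^{k/2-1})$, which is essentially optimal over all $m$-edge graphs. Finocchi, Finocchi, and Fusco [8] instead send the high-neighborhood of each node to one reducer. Their communication is $O(m^{3/2})$ for every $k$. However, their local space is $O(m)$, whereas the standard model [12] asks for $O(m^{1-\varepsilon})$.

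The experiments in [8] also record the ratios $q_{j+1}/q_j$, for $2\le j\le6$, on twelve real networks. In general these ratios can be of order $\sqrt m$. In the data they never exceed 88, although $\sqrt m$ ranges from about $10^3$ to $10^4$. On `orkut` they all lie between 4.7 and 5.4. The authors observe that rapid growth makes an instance hard in practice, but growth plays no role in their bounds.

In this paper we connect the two observations. *Given the growth rate of the clique counts, how much local space is needed to keep the communication exponent independent of $k$, and what is the cost when less space is available?*

**Our results.** Say that a graph has *growth rate at most $\rho$* if $q_{j+1}\le\rho q_j$ for all $j\ge2$. Fix constants $\gamma,\sigma\in(0,1/2)$, and let

$$\rho=m^\gamma,\qquad L=m^{2\sigma},\qquad \mu=1-2\gamma,$$

$$E=\begin{cases}\gamma\,\lceil \mu/(\sigma-\gamma)\rceil & \text{if }\sigma>\gamma,\\[1mm] k(\gamma-\sigma)+\sqrt{2k\sigma\mu} & \text{if }\sigma\le\gamma.\end{cases}\tag{1}$$

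Our contributions are the following.

- For every constant $k\ge3$, we list and count the $k$-cliques of graphs with growth rate at most $\rho$ in $O(1)$ rounds, with local space $O(L)$ and communication $O(m^{E+3/2})$.

- Every algorithm that lists the $k$-cliques of these graphs with local space $O(L)$, in polynomially many rounds, needs communication $\Omega(m^E)$. This holds for all $k\ge3$ if $\sigma\le\gamma$, and for all sufficiently large $k$ if $\sigma>\gamma$. Hence $L=\rho^2$ is a threshold, and the optimal exponent at the threshold is of order $\sqrt k$.

- On *every* graph and for every constant $J\ge3$, local space $O(q_J^{2/J}+m^\delta)$ suffices for a communication exponent independent of $k$. For $J=3$, this keeps the $O(m^{3/2})$ communication of [8] and reduces its local space to $O(q_3^{2/3}+m^\delta)$.

- If $q_{j+1}/q_j=\Theta(\rho)$ for $2\le j<k$, the color-based estimator of [8] has relative variance $O(1/\rho^2)$ for a suitable number of colors. It can then be computed with local space $O(m^\delta)$ and expected communication $O(m^{3/2})$. Our hard instances for listing satisfy this condition.

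To our knowledge, the best exponents previously available for growth rate $\rho$ were $k(1/2-\sigma)+O(1)$, from [1, 3], and $k\gamma+O(1)$, obtained by extending cliques one node at a time as in [4]. Our leading coefficient $\max\{\gamma-\sigma,0\}$ is strictly smaller than both. Table 1 gives an example. For small $k$ the earlier bounds can be better, because of the additive constant.

| Local space | Previous exponent | Optimal exponent |
|---|---|---|
| $m^{3/4}$ | $k/8+O(1)$ | at most $7/4$ |
| $m^{1/2}$ | $k/4+O(1)$ | $\sqrt k/2+O(1)$ |
| $m^{1/4}$ | $k/4+O(1)$ | $k/8+\sqrt{k/8}+O(1)$ |

*Table 1: Communication exponents for listing $k$-cliques in graphs with growth rate at most $m^{1/4}$.*

Appendix A discusses related work and the origin of the techniques that we use.

## 2 Preliminaries

Graphs are simple, undirected, and given as lists of edges. We write $q_j$ for the number of $j$-cliques, so that $q_2=m$, and $S+v$ for $S\cup\{v\}$. The empty set counts as a clique. Following [8], $\prec$ orders nodes by degree, with ties broken by label, and the *high-neighborhood* $\Gamma^+(u)$ consists of the neighbors of $u$ that follow it. It is well known that $|\Gamma^+(u)|\le2\sqrt m$.

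Growth rate at most $\rho$ implies

$$q_j\le m\rho^{j-2}=m^\mu\rho^j\qquad(j\ge2).\tag{2}$$

Our exact algorithms use only (2). The parameters $k,J,\gamma,\sigma$, and $\delta>0$ are constants, and hidden factors may depend on them. The notations $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log m$. Logarithms are binary.

**MapReduce.** A computation is a sequence of rounds of stateless map and reduce instances, operating on words of $O(\log m)$ bits. It has *local space* $L$ if the input (key included), the working memory, and the emitted pairs of each instance fit in $L$ words. Its *communication* is the total size of the inputs of all instances.

Instances can also write cliques to a write-only output, which is not charged. An algorithm *lists* the $k$-cliques if, with probability at least $2/3$, the sets that it writes are exactly the $k$-cliques of its input.

Our algorithms use the standard primitives recalled in Appendix B, whose resource bounds hold with high probability. The exact algorithms use no other randomness.

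## 3 Exact counting and listing

In [8], the smallest node of a clique is responsible for it. We give this responsibility to a subclique, called the *root*, whose size adapts to the local density of the graph.

The construction has an integer parameter $J\ge2$, a depth $D\in\{J-2,J-1\}$, and positive real thresholds $n_0,\dots,n_{J-1}$ such that

$$q_J\le n_0n_1\cdots n_{J-1}.\tag{3}$$

Let $w(S)$ be the number of $J$-cliques containing $S$. A $j$-clique $S$ is *light* if $j\le D$ and $w(S)\le n_j\cdots n_{J-1}$. By (3), the empty clique is light.

The root $r(Q)$ of a clique $Q$ is built greedily. Start from $S=\emptyset$, and call $v\in Q\setminus S$ *eligible* if $S+v$ is light. While there is an eligible node, add the smallest one to $S$. The final set is $r(Q)$.

For a root $S$, let $G_S$ be the subgraph induced by the nodes $v\notin S$ such that $S+v$ is a clique with root $S$. These subgraphs take the place of the high-neighborhoods.

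**Lemma 1.** *Let $S$ be a root with $j$ nodes.*

*(a) For every $t>j$, the $t$-cliques with root $S$ are exactly the sets $S\cup K$, where $K$ is a $(t-j)$-clique of $G_S$.*

*(b) If $j=D=J-2$, then $G_S$ has at most $n_{J-2}n_{J-1}$ edges. Otherwise, $G_S$ has at most $Jn_j$ nodes.*

Our algorithm, called $\mathtt{ROOT}_k$, has three phases of $O(1)$ rounds each.

**Phase 1:** *small clique enumeration.* Store all cliques with at most $\min\{k,D+2\}$ nodes. Starting from the edges, extend each clique by every high-neighbor of its largest node, and keep the candidates that are cliques. If $k\le D+2$, write the $k$-cliques and stop.

**Phase 2:** *root computation.* Compute $w(S)$ for every clique $S$ with at most $D$ nodes, and then the root of every stored clique. Each stored clique $R$ such that $R\setminus r(R)$ consists of two nodes $x,y$ emits $\langle r(R);(x,y)\rangle$. By Lemma 1(a), the values with key $S$ are exactly the edges of $G_S$.

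**Phase 3:** *listing in the subgraphs.* For each root $S$, list the $(k-|S|)$-cliques $K$ of $G_S$ and write $S\cup K$. Either $G_S$ goes to one reducer, or it is split among several reducers by the bucket method of [1].

To count, we sum the numbers of cliques found by the reducers. The results below, like Lemma 1, are proved in Appendix B. The first one uses equal thresholds and one reducer per root.

**Theorem 1.** *Let $k,J\ge3$ and $\delta>0$. On every graph, $\mathtt{ROOT}_k$ lists and counts the $k$-cliques in $O(1)$ rounds, with local space $O(q_J^{2/J}+m^\delta)$ and communication $O(\sqrt m\,\max_{2\le j<J}q_j)$.*

**Corollary 1.** *Let $\sigma>\gamma$ and $J=\lceil\mu/(\sigma-\gamma)\rceil$. On graphs with growth rate at most $\rho$, local space $O(L)$ and communication $O(m^{3/2}\rho^{J-3})$ suffice for every $k\ge3$.*

When $\sigma\le\gamma$, no constant $J$ guarantees that the subgraphs fit in a reducer, and buckets are needed.

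**Theorem 2.** *Let $\sigma\le\gamma$ and $k\ge3$. On graphs with growth rate at most $\rho$, $\mathtt{ROOT}_k$ lists and counts the $k$-cliques in $O(1)$ rounds, with local space $O(L)$ and communication*

$$O\big(m^{\,k(\gamma-\sigma)+\sqrt{2k\sigma\mu}+3/2}\big).$$

**Discussion.** To see where $\sqrt k$ comes from, let $L=\rho^2$ and ignore fixed powers of $m$. Enumerating the roots costs $\rho^J$. With equal thresholds, each subgraph has at most about $\rho\,m^{\mu/J}$ nodes, which is too many by a factor $m^{\mu/J}$. Splitting it into buckets costs another factor $m^{\mu k/J}$, and the two costs balance when $J=\Theta(\sqrt k)$.

Theorem 2 uses geometrically decreasing thresholds, since short roots are few and can afford larger subgraphs. This saves a factor $\sqrt2$ in the coefficient of $\sqrt k$. The next section shows that the resulting coefficient is optimal.

## 4 Lower bounds

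In this section the map and reduce functions are arbitrary. They may depend on $m$, on the round, and on a random string shared by all instances. Messages may be encoded in any way, and the number of rounds may be any polynomial in $m$. Communication is measured in the worst case over the class of inputs.

**Theorem 3.** *Let $\sigma\le\gamma$ and $k\ge3$. Any algorithm with local space $O(L)$ that lists the $k$-cliques of all $m$-edge graphs with growth rate at most $\rho$ has communication*

$$\Omega\big(m^{\,k(\gamma-\sigma)+\sqrt{2k\sigma\mu}}\big).$$

**Theorem 4.** *Let $\sigma>\gamma$ and $J=\lceil\mu/(\sigma-\gamma)\rceil$. There is a constant $k_0$, depending only on $\sigma$ and $\gamma$, such that the following holds for all $k\ge k_0$. Any algorithm with local space $O(L)$ that lists the $k$-cliques of all $m$-edge graphs with growth rate at most $\rho$ has communication $\Omega(L\rho^{J-2})$, and hence $\Omega(\rho^J)$.*

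Together with Corollary 1 and Theorem 2, these results place the optimal exponent between $E$ and $E+3/2$, in the stated ranges of $k$.

**Discussion.** The usual lower bound [2, 3] divides $q_k$ by the largest number of cliques that $L$ edges can span. For $L\ge\rho^2$, inequality (2) shows that this gives at most a linear bound. We need graphs whose cliques are so scattered that every set of $L$ edges spans far fewer of them.

Theorem 3 uses a random graph with edge probability $L^{-1/(2k)}$. Theorem 4 uses a complete join of $J-1$ graphs, each a random union of cliques. In both cases we add disjoint cliques on $\lfloor\rho\rfloor$ nodes, which determine the growth rate.

The usual argument does locate the threshold for an individual sequence of graphs, in a narrower model. Call an algorithm *edge-based* if an instance writes a clique only when all its edges appear in the input of that instance, each word carrying $O(1)$ edges. Algorithm $\mathtt{ROOT}_k$ is edge-based, since a pair $\langle S;(x,y)\rangle$ describes the clique $S+x+y$.

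**Corollary 2.** *For any sequence of graphs with $m\to\infty$, let*

$$\gamma^*=\inf_{j\ge3}\ \limsup\ \frac{\log\max\{q_j,1\}}{j\log m}.$$

*With local space $O(m^{2\sigma})$, edge-based listing on this sequence can have a communication exponent bounded independently of $k$ if $\sigma>\gamma^*$, and cannot if $\sigma<\gamma^*$.*

## 5 Approximate counting

We now consider the color-based estimator of [8], which builds on [16]. Every node $u$ colors the nodes of $\Gamma^+(u)$ with $c$ colors, all choices being uniform and independent. A clique with smallest node $u$ is *sampled* if $u$ gives the same color to all its other nodes. The estimate $\widetilde q_k$ is $c^{k-2}$ times the number of sampled $k$-cliques.

The concentration result for this estimator in [8, Theorem 3] requires $q_k=\Omega(m^{k-2}\log m)$, which no large graph satisfies when $k\ge4$. A lower bound on growth can replace that condition.

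**Theorem 5.** *Let $k\ge3$ and $1\le c\le\tau$, and suppose that $q_{j+1}\ge\tau q_j$ for $2\le j<k$. Then $\mathbb E[\widetilde q_k]=q_k$ and*

$$\mathrm{Var}[\widetilde q_k]\le\frac{2^kc}{\tau^3}\,q_k^2.$$

*If in addition $q_{j+1}=O(c\,q_j)$ for $2\le j<k$, then $\widetilde q_k$ can be computed in $O(1)$ rounds, with local space $O(m^\delta)$ and expected communication $O(m^{3/2})$.*

**Discussion.** The hard graphs of Section 4 have $q_{j+1}/q_j=\Theta(\rho)$ for $2\le j<k$. Take $\tau=\Theta(\rho)$ and $c=\lfloor\tau\rfloor$. By Chebyshev's inequality, the relative error exceeds $\varepsilon$ with probability $O(1/(\varepsilon\rho)^2)$. On these graphs, therefore, estimation has no memory threshold.

The variance bound improves as the growth gets faster. This agrees with the observation in [8] that the estimates were especially accurate on the instances that were hardest to solve exactly.

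## 6 Concluding remarks

We have shown that the square of the growth rate is the threshold on local space for listing cliques with a communication exponent independent of $k$. For large $k$, we have determined the exponent above, at, and below this threshold within an additive constant.

The analysis is asymptotic. Its hidden factors depend on $k$ and $J$, and we have not evaluated the algorithm experimentally. Removing the additive gap of $3/2$ would matter most for small $k$. It also remains open whether exact *counting* has the same threshold. Unconditional lower bounds for problems with short outputs face known barriers from circuit complexity [17].

## Appendix A: extended related work

The closest parallel results are stated in terms of the arboricity $\alpha$. On $n$-node graphs, Biswas *et al.* [4] count $k$-cliques in $O(\log\log n)$ rounds with total space $O(m\alpha^{k-2})$. Their total space drops to $O(n\alpha^2)$ when a machine can store $\alpha^2$ words. Liu and Seshadhri [14] count triangles in $O(1)$ rounds with total space $O(m\alpha)$. The growth rate is always $O(\alpha)$, as one sees by extending cliques along a degeneracy order, but it can be much smaller. Adding a disjoint complete bipartite graph can raise $\alpha$ to $\Theta(\sqrt m)$ without increasing the growth rate.

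In the sequential setting, Dalirrooyfard *et al.* [6] bound the time for finding and listing $k$-cliques in terms of the number of smaller cliques. They classify a clique by how many $\ell$-cliques contain it, and recurse on the neighborhoods of those contained in few. Our notion of lightness follows this idea. Describing a set by a small greedy fingerprint and a container goes back to Kleitman and Winston [13], and decompositions of cliques by prefixes appear in [11]. The concluding remarks of [8] suggest iterating the high-neighborhood construction, in order to reduce local running time.

Taking a random subinstance to limit what a machine can know is a standard method for listing lower bounds [3, 10]. Lemma 2 below is a version of it. What our lower bounds add is the choice and analysis of the two hard graphs.

For approximate counting, Shi *et al.* [18] apply color sampling to $k$-cliques, and the running times in [5, 7] improve as $q_k$ increases. Theorem 5 uses an ordinary second-moment calculation, with a hypothesis on consecutive clique counts.

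## Appendix B: proofs

### Tools from the literature

**Theorem I** (folklore; see [8]). *In a graph with $m$ edges, $|\Gamma^+(u)|\le2\sqrt m$ for every node $u$, and $\sum_u|\Gamma^+(u)|=m$.*

**Theorem II** ([9]). *Sorting and prefix sums on $N\le m^{O(1)}$ records of $O(1)$ words take $O(1)$ rounds, local space $O(m^\delta)$, and communication $O(N)$, with high probability.*

We also use the standard consequences of Theorem II (see, e.g., [4, 14]). With the same rounds and local space, and with communication linear in input plus output, one can count and rank the records with each key, attach to each record the value stored under a given key, and make a prescribed number of numbered copies of each record.

**Theorem III** (Chernoff bounds [15, Chapter 4]). *Let $X$ be a sum of independent indicator variables, with mean $\lambda$. Then $\Pr\{X\ge x\}\le2^{-x}$ for $x\ge6\lambda$, and $\Pr\{|X-\lambda|\ge\lambda/2\}\le2e^{-\lambda/12}$.*

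### Exact counting and listing

**Proof of Lemma 1.** (a) We first observe that, if $r(Q)\subseteq R\subseteq Q$, the greedy procedure makes the same choices on $R$ as on $Q$. Indeed, each node chosen in $Q$ belongs to $R$ and is still the smallest eligible node there, and at the end no node is eligible.

Let $Q$ be a clique that properly contains $S$. If $r(Q)=S$, the observation gives $r(S+v)=S$ for all $v\in Q\setminus S$. Thus $Q\setminus S$ is a clique of $G_S$.

Conversely, let $K$ be a nonempty clique of $G_S$, so that $Q=S\cup K$ is a clique. By the observation, the run on $S+v$ coincides with the run on $S$ for every $v\in K$. Let $v_1,\dots,v_j$ be the choices of this common run, and suppose that the run on $Q$ has chosen $v_1,\dots,v_i$. The set of nodes now eligible in $Q$ is the union, over $v\in K$, of the sets of nodes eligible in $S+v$. If $i<j$, each of these sets has minimum $v_{i+1}$. If $i=j$, each is empty. By induction, $r(Q)=S$.

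(b) Every root is light, so $w(S)\le n_j\cdots n_{J-1}$.

If $j<D$, then $w(S+v)>n_{j+1}\cdots n_{J-1}$ for every node $v$ of $G_S$, because $S+v$ is not light. The sum of $w(S+v)$ over these nodes is at most $(J-j)w(S)$. There are therefore at most $Jn_j$ of them.

If $j=D=J-1$, distinct nodes of $G_S$ extend $S$ to distinct $J$-cliques, so there are at most $w(S)\le n_j$ nodes. If $j=D=J-2$, the same holds for edges, so there are at most $w(S)\le n_{J-2}n_{J-1}$ edges. ∎

**Claim 1.** *Let $t=\min\{k,D+2\}\ge3$. Phases 1 and 2 take $O(1)$ rounds, local space $O(m^\delta)$, and communication $O(\sqrt m\max_{2\le j<t}q_j)$. If Phase 3 lists each $(k-|S|)$-clique of each $G_S$ once, then every $k$-clique is written exactly once.*

*Proof.* A $j$-clique with largest node $v$ looks up $|\Gamma^+(v)|$ and is copied that many times. The $i$-th copy looks up the $i$-th high-neighbor of $v$, and then the edges between that node and the clique. This generates every $(j+1)$-clique once, from at most $2\sqrt m\,q_j$ candidates.

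Phase 2 runs only if $k>D+2$, in which case $t=D+2\ge J$. Each $J$-clique emits its $2^J$ subsets, and counting by key gives the nonzero weights. Each stored clique then looks up the weights of its subsets and computes its root. The cost is linear in the number of stored cliques.

In this case, moreover, a $k$-clique has at least three nodes outside its root, so isolated nodes of the graphs $G_S$ are irrelevant. Every clique has a unique root, and correctness follows from Lemma 1(a). ∎

**Proof of Theorem 1.** Take $D=J-2$. If $k\le J$ or $q_J=0$, Phase 1 solves the problem. Otherwise, compute $q_J$ after Phase 1 and set all thresholds to $q_J^{1/J}$. By Lemma 1(b), every $G_S$ has at most $J^2q_J^{2/J}$ edges. It is sent to a single reducer, which lists its cliques by exhaustive search in linear space. Each pair emitted in Phase 2 is sent once, so Claim 1 bounds the total communication. ∎

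**Proof of Corollary 1.** Since $\sigma<1/2$, we have $\mu/(\sigma-\gamma)>2$, and so $J\ge3$. By (2), $q_J\le m^{\mu+J\gamma}\le m^{J\sigma}$, and $q_j\le m\rho^{J-3}$ for $2\le j<J$. Apply Theorem 1 with $\delta=\sigma$. ∎

**Proof of Theorem 2.** Let $x=\sqrt{2k\mu/\sigma}$, so that $E=k(\gamma-\sigma)+\sigma x$. Choose

$$J=\lfloor x\rfloor+2,\qquad D=J-1,\qquad n_j=\rho\,m^{e_j},\qquad e_j=\frac\sigma k\max\{x-j,0\}.$$

Since $J\ge x$, comparison with an integral gives $\sum_{j<J}e_j\ge\sigma x^2/(2k)=\mu$. Hence (3) follows from (2).

*Phases 1 and 2.* Let $t=\min\{k,J+1\}$. By Claim 1 with $\delta=\sigma$, these phases cost $O(m^{3/2}\rho^{t-3})$. Since $t-3\le x$ and $t-3\le k$,

$$(t-3)\gamma=(t-3)\sigma+(t-3)(\gamma-\sigma)\le E.$$

Their cost is thus $O(m^{E+3/2})$.

*Phase 3.* Assume $k>J+1$, and let $S$ be a root with $j$ nodes. Rank the non-isolated nodes of $G_S$ and divide them into buckets of $\lceil m^\sigma\rceil$ nodes, the last possibly smaller. By Lemma 1(b), and because $n_j\ge m^\sigma$, there are $b=O(n_j/m^\sigma)$ buckets.

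Use one reducer for every multiset of $k-j$ buckets. Send each edge to the reducers whose multiset includes the buckets of its two endpoints, counted with multiplicity. A reducer receives $O(m^{2\sigma})$ edges, and it lists the cliques whose buckets form exactly its multiset. Every $(k-j)$-clique of $G_S$ is listed once, and every edge is sent at most $b^{k-j-2}$ times.

By Lemma 1(a), the graphs $G_S$ with $|S|=j$ have at most $q_{j+2}\le m\rho^j$ edges in total. The exponent of their communication is therefore at most

$$\begin{aligned}1+j\gamma+(k-j-2)(\gamma-\sigma+e_j)&\le1+k(\gamma-\sigma)+j\sigma+ke_j\\&=1+k(\gamma-\sigma)+\sigma\max\{x,j\}.\end{aligned}$$

Since $j\le J-1\le x+1$, this is at most $E+1+\sigma<E+3/2$. Summing over the $J$ values of $j$ concludes the proof. ∎

### Lower bounds

Throughout this subsection $m$ is sufficiently large. A set of edges *spans* a clique if it contains all the edges of that clique.

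**Lemma 2.** *For each $m$, let $B$ be a $k$-partite graph on at most $m$ nodes, and let $\mathcal Q$ be a nonempty family of $k$-cliques of $B$. Suppose that:*

*(i) $q_j(B)=o(m^\mu\rho^j)$ for $2\le j\le k$;*

*(ii) every set $F$ of at most $L\log^2m$ edges of $B$ spans at most $X|F|$ members of $\mathcal Q$.*

*Then listing the $k$-cliques of $m$-edge graphs with growth rate at most $\rho$, with local space $O(L)$, requires communication $\Omega(|\mathcal Q|/(X\log m))$.*

*Proof.* We first define a random input $G$. Obtain $B'$ from $B$ by deleting each edge independently with probability $1/(100k^2)$. Let $P$ consist of $\lfloor m/\rho^2\rfloor$ disjoint cliques on $\lfloor\rho\rfloor$ nodes. Then $P$ has at most $m/2$ edges and $B'$ has $o(m)$ edges. Let $G$ be the disjoint union of $B'$, $P$, and enough isolated edges to have exactly $m$ edges.

For every fixed $j\ge2$ we have $q_j(P)=\Theta(m^\mu\rho^j)$. By (i), and because $B$ has no clique on more than $k$ nodes, $q_j(B')\le q_j(P)$ for all $j\ge3$. Thus, for all $j\ge2$,

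$$q_{j+1}(G)\le2q_{j+1}(P)\le\frac{2\rho}{3}\,q_j(P)\le\rho\,q_j(G).$$

So $G$ always has growth rate at most $\rho$. Note also that $q_j(G)=\Theta(m^\mu\rho^j)$ for $2\le j\le k$, as used in Section 5.

Each member of $\mathcal Q$ loses an edge with probability at most $1/200$. By Markov's inequality, at least half of the members survive with probability at least $99/100$.

Now fix the random string of the algorithm. The output of an instance is then determined by its *description*: its round, its type (map or reduce), and its input. For some constant $a$ and every $\ell\ge1$, there are at most $m^{a\ell}$ descriptions whose input has $\ell$ words. For each description, let $F$ be the union of the edge sets of the members of $\mathcal Q$ that it writes. This set does not depend on $G$. Call the description *large* if

$$|F|>100k^2(a+1)\,\ell\ln m.$$

For a large description,

$$\Pr\{F\subseteq E(G)\}\le e^{-|F|/(100k^2)}\le m^{-(a+1)\ell}.$$

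By a union bound, the probability that some large description has $F\subseteq E(G)$ is at most $\sum_{\ell\ge1}m^{-\ell}\le2/m$.

Consequently, with probability at least $2/3-1/100-2/m>1/2$ over $G$ and the random string, three events occur together: the algorithm is correct, half of $\mathcal Q$ survives, and no large description has $F\subseteq E(G)$.

In a correct execution every instance writes only cliques of $G$, so no executed instance has a large description. An instance with $\ell=O(L)$ input words therefore has $|F|=O(\ell\log m)\le L\log^2m$. By (ii), it writes $O(X\ell\log m)$ members of $\mathcal Q$. At least $|\mathcal Q|/2$ members are written, and summing over the instances gives the bound. ∎

To verify (ii), we apply Theorem I to the graph formed by $F$, with its own degree order. Write $\Gamma_F^+(u)$ for its high-neighborhoods, and let $a_0=2m^\sigma\log m$. If $|F|\le L\log^2m$, then

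$$|\Gamma_F^+(u)|\le a_0,\qquad\sum_u|\Gamma_F^+(u)|=|F|.\tag{4}$$

Every clique spanned by $F$ consists of its smallest node $u$ and a subset of $\Gamma_F^+(u)$.

**Proof of Theorem 3.** Set

$$\beta=\sigma/k,\qquad p=m^{-\beta},\qquad\nu=\gamma+\sqrt{2\beta\mu}-\beta,\qquad n=\lceil m^\nu\rceil.$$

Since $\gamma\ge\sigma$, we have $\nu\ge(k-1)\beta$. Since $\sqrt{2\beta\mu}\le\beta+\mu/2$, we have $\nu\le1/2$.

Let $B$ have $k$ parts of $n$ nodes, so that it has at most $m$ nodes. Join each pair of nodes in different parts independently with probability $p$, and let $\mathcal Q$ be the family of all $k$-cliques. We show that each of the following three properties holds with probability $1-o(1)$, and we fix a graph that has all of them.

*Few cliques of every size.* For $2\le j\le k$, the expectation of $q_j(B)$ is $O(n^jp^{\binom j2})$. Its exponent is

$$j\nu-\beta\binom j2=j\gamma+\Big(j\sqrt{2\beta\mu}-\frac{\beta j^2}2\Big)-\frac{\beta j}2\le j\gamma+\mu-\frac{\beta j}2,$$

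by the inequality of arithmetic and geometric means. Markov's inequality gives condition (i) of Lemma 2.

*Many $k$-cliques.* We have $\mathbb E|\mathcal Q|=n^kp^{\binom k2}$. Grouping pairs of potential cliques by their number $j$ of common nodes gives

$$\frac{\mathrm{Var}|\mathcal Q|}{(\mathbb E|\mathcal Q|)^2}\le\sum_{j=2}^k\binom kj\big(np^{(j-1)/2}\big)^{-j}=o(1),$$

because $\nu\ge(k-1)\beta$. By Chebyshev's inequality, $|\mathcal Q|\ge\frac12n^kp^{\binom k2}$.

*No dense subsets.* A set of $a\ge1$ nodes induces at most $pa^2/2$ edges in expectation. By Theorem III, it induces at least $3pa^2+2a\log m$ edges with probability at most $m^{-2a}$. There are at most $m^a$ such sets. By a union bound, every set of $a\ge1$ nodes induces fewer edges than this, and so contains a node with at most

$$f(a)=6pa+4\log m$$

neighbors in the set.

We can now verify (ii). Let $a_{i+1}=f(a_i)$. We claim that a set $A$ of at most $a_s$ nodes contains at most $|A|\,a_{s+1}\cdots a_{s+i-1}$ cliques on $i$ nodes. This is clear for $i=1$. For $i>1$, repeatedly remove from $A$ a node of minimum degree. Since $f$ is increasing, each node has at most $a_{s+1}$ remaining neighbors when it is removed. The claim follows by applying induction on $i$ to these sets of neighbors.

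Because $m^\sigma p^i\ge1$ for $i\le k$, we have $a_i=O(m^\sigma p^i\log m)$ in this range. By (4) and the claim with $s=0$ and $i=k-1$, a set $F$ of at most $L\log^2m$ edges spans at most $|F|\,a_1\cdots a_{k-2}$ members of $\mathcal Q$. So (ii) holds with

$$X=\widetilde O\big(m^{(k-2)\sigma}p^{\binom{k-1}2}\big).$$

Lemma 2 now gives communication $\widetilde\Omega(n^kp^{k-1}/m^{(k-2)\sigma})$. Using $k\beta=\sigma$, the exponent of this bound is

$$k\nu-(k-1)\beta-(k-2)\sigma=k(\gamma-\sigma)+\sqrt{2k\sigma\mu}+\beta.$$

The factor $m^\beta$ absorbs the logarithms. ∎

**Proof of Theorem 4.** Let $h=J-1$. Then $h\ge2$ and $h(\sigma-\gamma)<\mu$. We can therefore choose $\nu$, and then an integer $t_0$, such that

$$\sigma<\nu<\gamma+\mu/h,\qquad(t_0-1)(\nu-\sigma)>\gamma.$$

Note that $\nu<1/2$. Set $n=\lceil m^\nu\rceil$ and $k_0=ht_0$. Given $k\ge k_0$, write $k=t_1+\dots+t_h$ with all $t_i\ge t_0$.

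The graph $B$ has $h$ *groups*, where group $i$ consists of $t_i$ parts of $n$ nodes. Each set with one node from every part of group $i$ is declared a *block*, independently, with probability $\rho/n^{t_i-1}$. Two nodes of one group are adjacent if they lie in a common block. Nodes of different groups are always adjacent. Thus $B$ is $k$-partite and has at most $m$ nodes. Let $\mathcal Q$ consist of the unions of one block from each group.

With probability $1-o(1)$, the following two properties hold.

1. *Every node lies in between $\rho/2$ and $2\rho$ blocks.* The expected number is $\rho=m^\gamma$, so this follows from Theorem III and a union bound.

2. *Every set of $a$ nodes, where $1\le a\le a_0$, contains at most $2a\log m$ blocks of each group.* For group $i$, the expected number is at most $a\rho(a/n)^{t_i-1}$, which is at most $a$ by the choice of $t_0$. Theorem III bounds the failure probability by $m^{-2a}$, and there are at most $m^a$ sets.

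Fix a graph with both properties. By property 1, $|\mathcal Q|\ge(n\rho/2)^h$, and every node has $O(\rho)$ neighbors in its own group. A group thus contains $O(n\rho^{i-1})$ cliques on $i$ nodes, for $0\le i\le k$. The case $i=0$ holds because $n\ge\rho$. Each clique of $B$ is a union of one clique from every group, so

$$q_j(B)=O\big((n/\rho)^h\rho^j\big)=o(m^\mu\rho^j).$$

This is condition (i) of Lemma 2.

For (ii), consider a member of $\mathcal Q$ that is spanned by $F$ and has smallest node $u$. There are at most $2\rho$ choices for its block through $u$. Each of its other $h-1$ blocks lies in $\Gamma_F^+(u)$. By property 2 and (4), the number of members spanned by $F$ is at most

$$\sum_u2\rho\,\big(2|\Gamma_F^+(u)|\log m\big)^{h-1}=\widetilde O\big(|F|\,\rho\,m^{(h-2)\sigma}\big).$$

Lemma 2 gives communication

$$\widetilde\Omega\big(n^h\rho^{h-1}/m^{(h-2)\sigma}\big)=\widetilde\Omega\big(L\rho^{J-2}\,m^{h(\nu-\sigma)}\big).$$

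The last factor absorbs the logarithms. ∎

**Proof of Corollary 2.** If $\sigma>\gamma^*$, there is a $J\ge3$ such that $q_J\le m^{J\sigma}$ for all but finitely many graphs of the sequence. Theorem I gives $q_j=O(m^{j/2})$ for $j\ge2$. Theorem 1 then gives local space $O(m^{2\sigma})$ and communication $O(m^{J/2})$ for every $k$.

Suppose that $\sigma<\gamma^*$. By Theorem I, $\ell$ edges span at most $\ell(2\sqrt\ell)^{k-2}$ cliques on $k$ nodes. An edge-based algorithm therefore has communication $\Omega(q_k/m^{(k-2)\sigma})$. For every $k\ge3$, infinitely many graphs of the sequence have $q_k\ge m^{k\gamma^*-\sigma}$. On these graphs the communication is $\Omega(m^{k(\gamma^*-\sigma)})$. ∎

### Approximate counting

**Proof of Theorem 5.** For $j\ge2$, a $j$-clique is sampled with probability $c^{-(j-2)}$. Hence the estimate is unbiased.

Let $N_t$ be the largest number of $t$-cliques inside one high-neighborhood. We claim that

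$$N_t\le2q_k/\tau^{k-t}\qquad(0\le t\le k).\tag{5}$$

For $t\ge2$, this follows from $N_t\le q_t$ and the growth hypothesis. Theorem I gives $q_3\le\sum_u\binom{|\Gamma^+(u)|}2\le m^{3/2}$, and so $\tau\le\sqrt m$. Therefore $N_1\le2\sqrt m\le2m/\tau$ and $N_0=1\le m/\tau^2$. Since $m\le q_k/\tau^{k-2}$, inequality (5) holds for $t=0,1$ as well.

Two $k$-cliques are sampled independently unless they have the same smallest node and share $i\ge1$ other nodes. In that case, both are sampled with probability $c^{-(2k-3-i)}$, which is $c^{i-1}$ times the product of their individual probabilities. The covariance thus vanishes for $i=1$. For a given clique, there are at most $\binom{k-1}iN_{k-1-i}$ cliques with such an intersection. Using (5) and $c\le\tau$,

$$\mathrm{Var}[\widetilde q_k]\le q_k\sum_{i=2}^{k-1}\binom{k-1}iN_{k-1-i}\,c^{i-1}\le2q_k^2\sum_{i=2}^{k-1}\binom{k-1}i\frac{c^{i-1}}{\tau^{i+1}}\le\frac{2^kc}{\tau^3}\,q_k^2.$$

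To compute the estimate, store with each edge the color chosen by its smaller endpoint. Run the enumeration of Phase 1 up to size $k$, retaining only sampled cliques. None is lost, because removing the largest node of a sampled clique leaves a sampled clique.

Under the additional hypothesis, the expected number of sampled $j$-cliques is $q_j/c^{j-2}=O(m)$ for $2\le j\le k$. Each produces at most $2\sqrt m$ candidates. As in Claim 1, the enumeration takes $O(1)$ rounds and local space $O(m^\delta)$, and its expected communication is $O(m^{3/2})$. ∎
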